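\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\socel}{\textup{SO-CEL}}
\newcommand{\FILTER}{~\mathtt{FILTER}~}
\newcommand{\cin}{~\mathtt{IN}~}
\newcommand{\cor}{~\mathtt{OR}~}
\newcommand{\sq}{\,;\,}
\newcommand{\ks}{{+}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\ext}[1]{#1^{\mathrm{SO}}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Ans}{\operatorname{Ans}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tC}{\mathsf{C}}
\newcommand{\pset}{\mathcal{P}}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1}}

\title{A Dichotomy for Complex Event Recognition\\ with Correlation in the Comparison Model}
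\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complex Event Recognition (CER) queries whose filters inspect one event at a time can be evaluated with constant update time and output-linear delay. For queries that correlate distant events, such guarantees are known only for particular predicates and query shapes. We give necessary and sufficient conditions for the core language $\socel$ of Grez, Riveros, Ugarte and Vansummeren, with arbitrary predicates that are preserved when events are removed. Our bounds are for deterministic algorithms in the worst case, in a comparison model where events can be stored and submitted to first-order tests, but not hashed.

We show that every formula either can be recognized in constant time per event while storing a constant number of events, or requires $\Omega(\log n)$ time per event and $\Omega(n)$ bits of memory. For sequence patterns over distinct event types, the first case holds exactly when all matches can be enumerated with constant update time and constant delay. For a formula with iteration, the criterion applies to its \emph{slices}, the sequence patterns obtained by fixing the length and labels of the output. A formula and all its slices admit constant update time, with a delay that depends only on the size of the current output, if and only if every slice falls in the first case. The delay is then output-linear if the formula is unambiguous and its filters are conditions on pairs of events. Finally, we determine the first-order predicates over which every formula meets this criterion. They are characterized by a chain condition, and include all polynomial disequalities.
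\end{abstract}

\section{Introduction}\label{sec:intro}

A Complex Event Recognition (CER) system reads an unbounded stream of events and reports the combinations of events that match a pattern. Since the stream keeps growing, one wants the cost of reading an event, and the cost of producing each match, to be independent of how much has been read. The standard form of this requirement is \emph{constant update time} and \emph{output-linear delay}.

Grez, Riveros, Ugarte and Vansummeren~\cite{GRUV} introduced $\socel$, a CER language whose variables denote sets of events. The language is parametrized by its predicates, so that each application can supply its own. They showed that the guarantee above holds for every formula whose filters inspect one event at a time, and left the correlation of distant events for future work. Later papers found efficient algorithms for particular predicates, mainly equality, in queries of particular shapes~\cite{GR,CORE,PR}. We know of no characterization of the correlations that can be evaluated efficiently. Even for order comparisons, efficient streaming evaluation is raised as a question in~\cite{PR}.

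In this paper we give such a characterization in a \emph{comparison model}. An algorithm may store events and run first-order tests on them, but it cannot use an event as a memory address. Our only requirement on predicates is that they are \emph{hereditary}, that is, preserved when events are removed. This covers the universal extensions of all first-order predicates, of any arity. The characterization uses one parameter. A formula has \emph{finite width} if every stream prefix can be replaced by a bounded number of its own events without changing when the formula fires in the future. Our results, all for deterministic algorithms and a fixed formula, are as follows.

\begin{itemize}
\item A formula of finite width can be recognized in constant time per event, storing a constant number of events. Every other formula needs $\Omega(\log n)$ worst-case time per event and $\Omega(n)$ bits of memory. These bounds use no complexity assumption. For universally extended comparisons of rational attributes, it is decidable which case holds. (Section~\ref{sec:width}.)

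\item Our main result is that the same parameter governs enumeration. A sequence pattern over distinct types, with an arbitrary filter, admits constant update time and constant delay if and only if it has finite width. A formula with iteration splits into infinitely many sequence patterns, its \emph{slices}. The formula and all its slices admit constant update time and a stream-independent delay if and only if all slices have finite width. For unambiguous formulas whose filters are conditions on pairs of events, the delay is then output-linear. (Section~\ref{sec:enum}.)

\item All formulas over a set of first-order predicates meet this criterion if and only if each predicate is \emph{Noetherian}, a chain condition satisfied by unary predicates and by polynomial disequalities. This identifies the largest class of first-order predicates that can be used freely in $\socel$ in this model. (Section~\ref{sec:predicates}.)
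\end{itemize}
Section~\ref{sec:motivation} explains the criterion through examples, and Section~\ref{sec:prelim} gives the definitions. All proofs are in the appendix.

\runin{Related Work.}
Constant update time and output-linear delay for unary filters are due to~\cite{GRU,GRUV}. The closest positive result on correlation is by Grez and Riveros~\cite{GR}, for automata that compare each selected event with the previously selected one by equalities and disequalities. Pinto and Riveros~\cite{PR} extend the equality case to hierarchical joins, with logarithmic update time under a sliding window. Windows and time constraints are studied in~\cite{CORE,GaR}, and regular constraints on the gaps between events in~\cite{AMRS}. Symbolic register transducers~\cite{AAP} allow arbitrary predicates, without a constant update time. The algorithms for equality use lookup tables indexed by data values. They lie outside the comparison model, and our results do not subsume them. For conjunctive queries under insertions and deletions, Berkholz, Keppeler and Schweikardt~\cite{BKS} prove conditional dichotomies in a model that allows such tables.

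Several of our tools have known origins. Width is defined through Myhill--Nerode residuals. Small representative sets were used for enumeration with disequalities by Bagan, Durand and Grandjean~\cite{BDG}. Our reporting structure solves a generalization of the prefix queries handled by priority search trees~\cite{McC}, using Chazelle's filtering search~\cite{Cha}. We use early outputs to pay for later work as in Carmeli and Kr\"oll~\cite{CK}, and we proceed by output size as in level-wise mining~\cite{AS}. The chain condition is that of equations in model theory~\cite{PS}. It was used algorithmically, under the name semi-ladder index, by Fabia\'nski, Pilipczuk, Siebertz and Toru\'nczyk~\cite{FPST}.

\section{Which Events Can Be Forgotten?}\label{sec:motivation}

Consider a market that emits asks $\tA$, bids $\tB$ and closed trades $\tC$, each with a price $v$. Figure~\ref{fig:stream} shows a short stream. The formula
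\[
\varphi_< \;=\; (\tA\sq\tB)\FILTER \tA.v<\tB.v
\]
looks for an ask followed by a higher bid. To decide whether it fires, it is enough to remember the cheapest ask. At position~$5$ this gives the match $\{2,5\}$. The user also wants $\{1,5\}$ and $\{4,5\}$, and does not want to wait while asks like the third are rejected. For $\varphi_<$ a heap solves the problem.

\begin{figure}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
type & $\tA$ & $\tA$ & $\tA$ & $\tA$ & $\tB$ & \ldots\\\hline
price & 5 & 3 & 8 & 4 & 6 & \ldots\\\hline
position & 1 & 2 & 3 & 4 & 5 & \ldots\\\hline
\end{tabular}
\caption{Four asks followed by a bid.}\label{fig:stream}
\end{figure}

If we replace $<$ by $\neq$, two asks with different prices suffice for recognition. If we replace it by $=$, no price can be forgotten. The answer also depends on how the predicates are combined. For $\tA\sq\tB\sq\tC$ with the filter $\tA.v<\tB.v<\tC.v$, three events suffice: the cheapest ask, and an increasing pair with the lowest bid. With the filter $\tA.v<\tC.v<\tB.v$, nothing can be dropped from
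\[
\tA(2s-1)\;\tB(2s)\;\cdots\;\tA(3)\;\tB(4)\;\tA(1)\;\tB(2),
\]
because a trade at price $2j-\frac12$ matches only the pair $\tA(2j-1)\,\tB(2j)$. We will show that whenever boundedly many events suffice to recognize such a pattern, there is a replacement for the heap, even if the predicate involves no order.

Iteration adds a further difficulty. Consider
\[
\varphi_{\neq} \;=\; (\tA\ks\sq\tB\ks)\FILTER \tA.v\neq\tB.v,
\]
which requires every selected ask to differ from every selected bid. A formula of this form separates second-order from first-order variables in~\cite{GRUV}, because one output involves quadratically many comparisons. Its outputs have unbounded size, and with constant update time we cannot prepare for every size. We prepare only for small outputs, and do the remaining work while these are being listed. We will see that $\varphi_{\neq}$ admits constant update time and output-linear delay.

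\section{Second-order Complex Event Logic and Its Evaluation}\label{sec:prelim}

\runin{Events and complex events.}
Let $E$ be the set of all \emph{events}, that is, tuples over a finite set of relation names called \emph{types}. A \emph{word} is a finite sequence of events, and a \emph{subword} is a subsequence, not necessarily contiguous. A \emph{stream} is an infinite sequence $S=t_1t_2\ldots$ of events. A \emph{complex event} of size $|C|=m$ is a sequence $C=(p_1,L_1)\ldots(p_m,L_m)$ of positions $p_1<\dots<p_m$ with nonempty sets of \emph{labels}. Every type is also a label.

\runin{Syntax.}
The formulas of $\socel$~\cite{GRUV} are given by
\[
\varphi := R \mid \varphi\cin X \mid \varphi[X\to Y] \mid \varphi\FILTER P(X_1,\dots,X_r) \mid \varphi\cor\varphi \mid \varphi\sq\varphi \mid \varphi\ks
\]
where $R$ is a type and $X,Y,X_i$ are labels. Throughout, $\ell$ denotes the number of leaves of the syntax tree of $\varphi$.

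The input of a filter $P(X_1,\dots,X_r)$ is the sequence of events that carry some label $X_i$, each tagged with the set of such indices $i$. (In~\cite{GRUV} a predicate sees only the $r$ sets of events. We also let it see their order.) A predicate is \emph{hereditary} if it remains true when events are removed from its input. It is \emph{pairwise} if it is true exactly when it is true on all subsequences of at most two events. \emph{All filters in this paper are hereditary.}

A \emph{first-order predicate} is a relation $P\subseteq E^r$. Its \emph{universal extension} $\ext{P}(X_1,\dots,X_r)$ states that $P(x_1,\dots,x_r)$ holds for all $x_1\in X_1,\dots,x_r\in X_r$. It is hereditary, and it is pairwise if $r\le2$. The predicate ``the values in $X$ increase'' is also pairwise. We write $\socel(\ext{\pset})$ for the formulas whose filters are universal extensions of predicates in $\pset$.

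\runin{Semantics.}
We state the semantics of~\cite{GRUV} in terms of trees. A \emph{derivation} of $\varphi$ is an ordered tree obtained by unfolding the syntax tree from the root. Each $\mathtt{OR}$ node keeps one child, and each $+$ node gets one or more derivations of its argument as children. A leaf $R$ starts with the label set $\{R\}$. On the way up to the root, $\mathtt{IN}~X$ adds $X$ to this set, and $[X\to Y]$ replaces $X$ by $Y$.

A \emph{parse at $n$} is a derivation whose leaves are placed, from left to right, at positions $p_1<\dots<p_m=n$, subject to two conditions. Each leaf has the type of its event, and each filter node is true of the events below it, with the labels they have at that node. The \emph{output} of the parse consists of these positions with their labels at the root. We write $\sem{\varphi}_n(S)$ for the set of outputs of parses at $n$. The formula \emph{fires} on a word if it has a parse at the last position. It is \emph{unambiguous} if different derivations have different sequences of label sets at the root.

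A parse does not depend on the events that it skips, which is the $*$-property of~\cite{GRUV}. Heredity gives a second property. A \emph{pruning} of a derivation is obtained by deleting children of $+$ nodes, with their subtrees, so that every remaining $+$ node keeps a child.

\begin{lemma}\label{lem:prune}
\textup{(a)} A pruning of a parse at $n$ that keeps the last leaf is a parse at $n$.
\textup{(b)} Any $r\ge1$ leaves of a derivation are kept by some pruning with at most $r\ell$ leaves.
\textup{(c)} Every proper pruning is contained in a pruning that has between $1$ and $\ell$ more leaves.
\end{lemma}

\runin{The comparison model.}
We use a deterministic unit-cost RAM whose registers hold integers or events. Events can be copied, and they can be inspected only through \emph{tests}. Fix a structure on $E$ with countably many relations. It contains the types and, for each predicate in use and each way of tagging $m$ events, the $m$-ary relation that the predicate induces. To run a test, the algorithm writes a first-order formula and a list of stored events on a query tape, and receives the truth value in one step. The tape is erased after each test and whenever an event arrives.

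Our lower bounds hold whatever further relations the structure contains. Our upper bounds need no further relations and, except in Theorem~\ref{thm:iter}, use a finite set of tests fixed in advance. If the structure has effective quantifier elimination, as for comparisons of rationals, the tests reduce to ordinary comparisons. The integers used by our algorithms are polynomial in the number of steps made.

The \emph{update time} is the worst-case number of steps per event over the first $n$ events of any stream. \emph{Memory} is counted in bits, with $\lceil\log n\rceil$ bits charged for each stored event. An algorithm \emph{recognizes} $\varphi$ if it reports after each event whether $\varphi$ fires. It \emph{evaluates $\varphi$ with delay $f$} if, after each update $n$, it can list $\sem{\varphi}_n(S)$ without repetitions, using $O(1)$ steps to start and to finish and $O(f(|C|))$ steps for each output $C$. The listing may use additional working memory. The delay is \emph{stream-independent} if this holds for some function $f$, and \emph{output-linear} if it holds for $f(m)=m$. The latter is the guarantee proved for unary filters in~\cite{GRUV}. All constants may depend on the formula.

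\section{On the Cost of Recognition}\label{sec:width}

The \emph{residual} of a word $w$ is the set
\[
\Res(w)=\{v\in E^+\mid \varphi\text{ fires on }wv\}.
\]
The \emph{width} of $\varphi$ is the least $d\ge1$ such that every word has a subword of length at most $d$ with the same residual. We call such a subword a \emph{summary}. If there is no such $d$, the width is infinite. For example, $\varphi_<$ has width $1$, and its variant with equality has infinite width.

An algorithm need not work by keeping a summary. It could use counters, or store the whole stream in an index. The next theorem shows that, below logarithmic time or linear memory, these options give no additional power.

\begin{theorem}\label{thm:gap}
Let $\varphi$ be a $\socel$ formula with hereditary filters. In the comparison model:
\begin{enumerate}
\item If $\varphi$ has finite width, it can be recognized with constant update time, storing $O(1)$ events and $O(1)$ further bits.
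\item Otherwise, every algorithm that recognizes $\varphi$ has update time $\Omega(\log n)$ and memory $\Omega(n)$.
\end{enumerate}
\end{theorem}

For the lower bound, we turn infinite width into exponentially many residuals among the subwords of one word. An algorithm with a small update time describes its residual by a shallow decision tree, and there are too few such trees.

For the comparison predicates of common CER languages, the criterion is effective.

\begin{theorem}\label{thm:decide}
Suppose that attributes range over $\mathbb{Q}$, and that every filter is the universal extension of a Boolean combination of type tests and comparisons between attributes and rational constants. Then it is decidable whether a given formula has finite width.
\end{theorem}

\section{From Recognition to Enumeration}\label{sec:enum}

A summary preserves the existence of a match, but loses almost all matches. In this section we show that the existence of summaries is nevertheless enough to list them all.

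\subsection{Sequence Patterns}

A \emph{sequence pattern} of length $k$ is a formula
\[
(R_1\sq\cdots\sq R_k)\FILTER\ext{Q}(R_1,\dots,R_k),
\]
where the types $R_i$ are distinct and $Q$ is an arbitrary $k$-ary relation. We call its outputs \emph{matches}.

\begin{theorem}\label{thm:seq}
For a sequence pattern, the following are equivalent in the comparison model.
\begin{enumerate}
\item It has finite width.
\item It can be recognized with memory $o(n)$.
\item It can be recognized with update time $o(\log n)$.
\item It can be evaluated with constant update time and constant delay.
\end{enumerate}
\end{theorem}

The algorithm builds a match from right to left. Each step asks for the earlier events through which the current suffix can be completed. These queries are answered by the following data structure, which plays the role of the heap.

\begin{lemma}\label{lem:report}
Items $1,2,\dots$ arrive one at a time, and each item $i$ has a set $N(i)$ of queries. Suppose that, for some constant $d$:
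\begin{enumerate}
\item[\textup{(H1)}] whether $v\in N(i)$ can be decided in constant time;
\item[\textup{(H2)}] among any $d+1$ items, one can find in constant time an item whose set is contained in the union of the sets of the others.
\end{enumerate}
Then there is a data structure with constant worst-case insertion time that, given a query $v$ and a number $m$ at most the number of items, enumerates
\[
\Ans(m,v)=\{i\le m\mid v\in N(i)\}
\]
with constant delay. It can also list this set in increasing order in total time $O(1+|\Ans(m,v)|)$.
\end{lemma}

\subsection{Formulas with Iteration}

Fix a formula $\varphi$ and a sequence $\bar L=L_1\ldots L_k$ of label sets. Let $Q_{\bar L}$ be the set of tuples $(t_1,\dots,t_k)$ such that $(1,L_1)\ldots(k,L_k)$ is an output of $\varphi$ on the word $t_1\ldots t_k$. The \emph{slice} of $\varphi$ at $\bar L$ is the sequence pattern with relation $Q_{\bar L}$ over $k$ new types, each a copy of $E$. It is the query obtained by fixing the shape of the output and drawing each event from its own source. Slices depend only on the semantics of $\varphi$, and there are finitely many nonempty slices of each length.

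We call $\varphi$ \emph{robustly efficient} if $\varphi$ and each of its slices can be evaluated in the comparison model with constant update time and stream-independent delay.

\begin{theorem}\label{thm:iter}
A $\socel$ formula with hereditary filters is robustly efficient if and only if all its slices have finite width.
\end{theorem}

The widths of the slices need not be uniformly bounded, and the algorithm cannot maintain a data structure for each slice. It maintains only the short slices. By Lemma~\ref{lem:prune}, every event of a long output also occurs in a slightly shorter output. The outputs of one size therefore identify the events that matter for the next size, and they are numerous enough to pay for processing these events again.

\begin{example}
The requirement on slices cannot be dropped from the definition. The formula
\[
(\tA\sq\tB)\cor\big(((\tA\cin X)\sq\tB)\FILTER X.v=\tB.v\big)
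\]
has a slice of infinite width. Yet scanning the list of all asks evaluates it with constant delay, since the first disjunct gives an output for each ask. The same effect occurs for unions of conjunctive queries~\cite{CK}.
\end{example}

For unambiguous formulas with pairwise filters we recover the full guarantee of the unary case. Here only finitely many slices matter.

\begin{theorem}\label{thm:linear}
Let $\varphi$ be an unambiguous $\socel$ formula with pairwise filters. If its slices of length at most $4\ell$ have finite width, then $\varphi$ can be evaluated in the comparison model with constant update time and output-linear delay.
\end{theorem}

\begin{example}
The running example of~\cite{GRUV} asks for a negative temperature, then an increasing sequence of humidities, and then a high humidity. It is unambiguous and its filters are pairwise. Each of its slices has finite width: for every $i$, keep a partial match of length $i$ whose last value is smallest. Hence Theorem~\ref{thm:linear} applies to it.
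\end{example}

Unambiguity cannot simply be omitted. We use the Exponential Time Hypothesis (ETH) through the following consequence~\cite{IPZ,Cyg}: for some $\varepsilon>0$, the 3-colourability of $N$-vertex graphs of maximum degree $4$ cannot be decided in time $O(2^{\varepsilon N})$. By an \emph{ordinary RAM} we mean a word RAM that reads the encodings of events and has no test oracle.

\begin{proposition}\label{prop:ambiguous}
Assume ETH. For every $c\ge1$ there is a formula, whose filters are universally extended disequalities between attributes, that cannot be evaluated on an ordinary RAM with polynomial update time and delay $f(m)=c^m$.
\end{proposition}

As we show next, all slices of these formulas have finite width.

\section{Capturing the Efficient Predicates}\label{sec:predicates}

We now ask which predicates a language can offer with no restriction on how they are combined. An \emph{instance} of a first-order predicate $P$ is an atom $P(z_1,\dots,z_r)$ whose variables may repeat. We single out one variable and write the instance as $\alpha(x;\bar y)$. A \emph{staircase} of length $s$ for $\alpha$ is a sequence $(a_1,\bar b_1),\dots,(a_s,\bar b_s)$ such that
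\[
\alpha(a_j;\bar b_j)\text{ is true for all }j,\qquad \alpha(a_i;\bar b_j)\text{ is false for all }i<j .
\]
We call $P$ \emph{Noetherian} if the staircases of its instances have bounded length. In the terminology of~\cite{PS,FPST}, each $\neg\alpha$ is an equation, or has bounded semi-ladder index.

\begin{theorem}\label{thm:pred}
Let $\pset$ be a set of first-order predicates. Every formula of $\socel(\ext{\pset})$ is robustly efficient if and only if every predicate in $\pset$ is Noetherian.
\end{theorem}

Unary predicates and disequality are Noetherian, with staircases of length at most $1$ and $2$. So is $g\neq0$, for any polynomial $g$ in the attributes of any number of events, over any field. Indeed, for a staircase the matrix $(g(a_i,\bar b_j))_{i,j}$ is triangular with nonzero diagonal, while its rank is at most the number of monomials of $g$. The proof of the theorem also shows that positive Boolean combinations of Noetherian predicates are Noetherian.

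By Theorems~\ref{thm:iter}, \ref{thm:linear} and~\ref{thm:pred}, every unambiguous formula over unary and binary Noetherian predicates admits constant update time and output-linear delay. This includes $\varphi_{\neq}$.

Equality and order on an infinite domain are not Noetherian. Hashing does speed up some queries with equality, so one may ask whether the boundary in Theorem~\ref{thm:pred} is caused by the model. For binary predicates with constructible staircases, it persists under ETH on an ordinary RAM.

\begin{proposition}\label{prop:ram}
Assume ETH. Let $P$ be a binary predicate such that a staircase of length $s$ for $P(x;y)$ can be computed in time polynomial in $s$. Then there is no $c$ such that every slice of every formula of $\socel(\ext{\{P\}})$ can be recognized on an ordinary RAM in time $O(b^c)$ per event, where $b$ is the number of bits read so far.
\end{proposition}

\section{Conclusions}\label{sec:conclusions}

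In the comparison model, the cost of correlation in $\socel$ with hereditary filters is governed by width. Finite width characterizes constant-time recognition for every formula, and constant update time with constant delay for every sequence pattern. Applied to slices, it characterizes robust efficiency for every formula, and it determines the first-order predicates that can be used without restriction.

Several questions remain open. We do not classify individual formulas when hashing is allowed. We do not treat projection or strict sequencing, for which the $*$-property fails. We do not know whether Theorem~\ref{thm:linear} extends to filters of higher arity. Finally, Theorem~\ref{thm:decide} applies to one slice at a time, and we do not know how to decide whether all slices of a formula with iteration have finite width.

\appendix

\section{Proofs of Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:prune}}

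For (a), the labels of a leaf at an ancestor depend only on the path between them. Every remaining filter therefore receives a subsequence of its former input, and stays true.

For (b), first consider one leaf. Keep exactly one child of each $+$ node, choosing the child above the given leaf when there is one. The result has at most one copy of each syntax node, hence at most $\ell$ leaves. A union of prunings is a pruning, which gives the statement for $r$ leaves.

For (c), restore one deleted child of a remaining $+$ node, keeping one child at each $+$ node inside it. \qed

\section{Proofs of Section~\ref{sec:width}}

\subsection{Proof of Theorem~\ref{thm:gap}}

We use three facts about residuals.
\begin{enumerate}
\item[(R1)] If $w'$ is a subword of $w$, then $\Res(w')\subseteq\Res(w)$.
\item[(R2)] If $\Res(w')=\Res(w)$, then $\Res(w't)=\Res(wt)$ for every event $t$.
\item[(R3)] If $w'$ is a subword of $w$ with a different residual, then there are $v\in\Res(w)\setminus\Res(w')$ and a subword $W$ of $w$ such that $v\in\Res(W)$ and $|W|+|v|\le\ell$.
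\end{enumerate}
The first two are immediate. For (R3), take $v_0\in\Res(w)\setminus\Res(w')$ and prune a parse on $wv_0$ to at most $\ell$ leaves, keeping the last. Let $W$ and $v$ be its events in $w$ and in $v_0$. The word $v$ is a subword of $v_0$ with the same last position, so $v\in\Res(w')$ would imply $v_0\in\Res(w')$.

By (R3), the statement that a word of a given length has the same residual as a given one of its subwords is first-order. So it can be checked by one test.

\runin{Finite width.}
Let the width be $d$. We maintain a summary $\hat w$ of the prefix read so far. On a new event $t$, we report whether $\varphi$ fires on $\hat wt$. We then replace $\hat w$ by a summary of $\hat wt$, found with $O(1)$ tests. This is correct by (R2).

\runin{Infinite width.}
A shortest subword with the same residual as a given word has no position that can be deleted without changing the residual. As the width is infinite, there are arbitrarily long words $w$ with this property. For each position $p$ of $w$, apply (R3) to the word $w-p$ obtained by deleting $p$. This gives a word $v_p$ and a set of positions $W_p$, both of size at most $\ell$, with
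\[
v_p\in\Res(W_p)\quad\text{and}\quad v_p\notin\Res(w-p).
\]
Join each $p$ by an edge to the other elements of $W_p$. The resulting graph has average degree at most $2\ell$, so it has an independent set of size at least $|w|/(2\ell+1)$. Hence, for every $s$, we can choose $w$ and an independent set $I$ of exactly $s$ positions.

For $J\subseteq I$, let $w_J$ be the subword on $\bigcup_{p\in J}W_p$. If $p\in J$, then $w_J$ contains $W_p$. If $p\in I\setminus J$, then $w_J$ is a subword of $w-p$. By (R1),
\begin{equation}\label{eq:shatter}
v_p\in\Res(w_J)\iff p\in J\qquad\text{for all }p\in I.
\end{equation}
Put $n=\ell(s+1)$. We have $2^s$ words of length at most $\ell s$, drawn from one set of at most $\ell s$ events. Any two are distinguished by a continuation of length at most $\ell$.

A recognizer is therefore in $2^s$ different configurations after reading these words. Each stored event can be named with $\lceil\log n\rceil$ bits, so the memory is $\Omega(s)=\Omega(n)$.

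Now let $\tau\ge1$ be the update time on the first $n$ events. After reading $w_J$, the behaviour of the recognizer on the next $\ell$ events is described by a binary decision tree of depth at most $\ell\tau$. We include only the branches that some continuation realizes. A node records the reports made since the previous test, and the next test if there is one. A test has length at most $\tau$ and at most $\tau$ arguments. Each argument is one of the at most $\ell s$ fixed events or one of the $\ell$ future events. So a node is described by $O(\tau\log n)$ bits, and the tree by $O(2^{\ell\tau}\tau\log n)$ bits. By~\eqref{eq:shatter}, different sets $J$ give different trees. Hence $2^{\ell\tau}\tau\log n=\Omega(n)$, and $\tau=\Omega(\log n)$.

Both costs are nondecreasing in $n$, so the bounds hold for all large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:decide}}

A \emph{system} of size $s$ is a sequence $z_1,\dots,z_s$ with $z_j=(W_j,v_j)$. Here $W_j$ is a list of at most $\ell$ events with increasing rational timestamps, and $v_j$ is a nonempty word of at most $\ell$ events. We require that equal timestamps carry equal events, so that a union of lists $W_j$ defines a word. We also require that
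\[
v_j\in\Res(W_j),\qquad\text{and}\qquad v_j\notin\Res\Big(\bigcup_{i\in J}W_i\Big)\text{ whenever }j\notin J .
\]
If the width is infinite, then~\eqref{eq:shatter} gives systems of every size. Conversely, a system of size $s$ gives $2^s$ residuals among the subwords of a word of length at most $\ell s$, whereas width $d$ allows at most $(\ell s+1)^d$. So the width is infinite exactly when there are systems of every size.

By Lemma~\ref{lem:prune}, the last requirement need only be checked for $|J|\le\ell$. Thus a sequence is a system exactly when all its subsequences of at most $\ell+1$ terms are systems.

The \emph{shape} of $z_j$ consists of its lengths and event types, and its \emph{coordinates} are its timestamps and attribute values. Being a system depends only on the shapes and on the order type of the coordinates together with the constants of $\varphi$. Call a sequence \emph{homogeneous} if all terms have the same shape and the order type of $(z_i,z_j)$ with the constants is the same for all $i<j$. We claim that the width is infinite if and only if there is a homogeneous system of size $\ell+2$.

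One direction is Ramsey's theorem. For the other, take such a system and any $s$. Introduce symbols for the coordinates of $s$ terms of its shape. Compare these symbols with each other and with the constants as its order type of pairs prescribes. Any three symbols belong to at most three terms, and $\ell+2\ge3$, so these comparisons define a total preorder. As $\mathbb{Q}$ is dense and has no endpoints, the preorder is realized in $\mathbb{Q}$ with the constants in place. Every subsequence of at most $\ell+1$ terms has the order type of a subsequence of the given system. We have therefore built a system of size $s$.

There are finitely many shapes and order types for $\ell+2$ terms, and each can be checked effectively. \qed

\section{Proofs of Section~\ref{sec:enum}}

We use the following standard buffering argument; compare~\cite{CK}.

\begin{lemma}\label{lem:pace}
Suppose that a procedure finds distinct outputs $C_1,C_2,\dots$ and then stops. Suppose that, whenever it has found exactly $i\ge0$ outputs, it has made at most $c\,(1+\sum_{j\le i}f(|C_j|))$ steps. If $f(|C|)$ can be computed and $C$ can be printed in time $O(f(|C|))$, then the outputs can be listed with delay $f$.
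\end{lemma}

\begin{proof}
Run the procedure for $c+1$ steps, storing its outputs in a queue. Then, for $i=1,2,\dots$ and as long as the queue is nonempty, take $C_i$ from the queue, run $cf(|C_i|)$ further steps, and print $C_i$. By the assumed bound, after the initial steps and after each round, the procedure has either stopped or found the next output.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:report}}

When a query $v$ is understood, an \emph{answer} is an item $i$ with $v\in N(i)$.

\runin{Covers.}
A \emph{$j$-cover} of a set $X$ of items is a subset that, for every query, contains all answers in $X$ or at least $j$ of them. A union of $j$-covers of two sets is a $j$-cover of their union. A $j$-cover of a $j$-cover of $X$ is a $j$-cover of $X$. By repeated use of (H2), we can compute a $1$-cover of $X$ of size at most $d$ in time $O(1+|X|)$.

To \emph{peel} $X$ for $j$ rounds is to compute \emph{layers} $K_1,\dots,K_j$, where $K_r$ is a $1$-cover of size at most $d$ of $X\setminus(K_1\cup\dots\cup K_{r-1})$. If a layer contains no answer, then all answers in $X$ lie in earlier layers. In particular, the union of the layers is a $j$-cover of $X$.

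\runin{What is stored.}
For $h\ge0$ and $a\ge1$, the \emph{block} $(h,a)$ is the interval of items $((a-1)16^h,\,a16^h]$, and $h$ is its \emph{level}. For $h\ge1$, \emph{job} $(h,a)$ computes and stores:
\begin{itemize}
\item the layers obtained by peeling block $(h,a)$ for $2^h$ rounds;
\item a $2^h$-cover $G(h,a)$ of $[1,a16^h]$, of size at most $d2^h$, in increasing order.
\end{itemize}
We put $G(h,0)=\emptyset$.

Let $Z$ be the set of items removed before some round of the peeling. The rest of the block is a disjoint union of $O(h(|Z|+1))$ blocks of lower levels, found by descending to the elements of $Z$. Each of them has a known $1$-cover: its first layer, or its only item at level $0$. So a round takes time $O(h2^h)$. To get $G(h,a)$, we peel the union of $G(h,a-1)$ and the new layers for $2^h$ rounds and sort the result, in time $O(4^h)$. Altogether, the job takes $O(h4^h)=O(8^h)$ steps.

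\runin{Scheduling.}
If the number of an insertion is an odd multiple of $2^h$ with $h\ge1$, it spends a sufficiently large constant number of steps on level $h$. The exponent $h$ is found in constant time by tabulating it, since the exponent of an even number $t$ is one more than that of $t/2$. Job $(h,a)$ is run during the insertions in
\[
\big((a+1)16^h,\ (a+2)16^h\big].
\]
Of these, $8^h/2$ serve level $h$, which is enough to finish the job. Its inputs are ready when it starts. Job $(h,a-1)$ ends by insertion $(a+1)16^h$, and the jobs of its proper sub-blocks end by insertion $a16^h+2\cdot16^{h-1}$. Thus insertions take constant worst-case time.

\runin{Visiting a block.}
Fix a query $(m,v)$. To \emph{visit} a block of level $0$, test its item. To visit a block of level $g\ge1$, test its last layer.
\begin{itemize}
\item If the last layer has no answer, scan the layers up to the first one without an answer. This finds all $r$ answers of the block in time $O(1+r)$.
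\item Otherwise every layer has an answer, so the block has at least $2^g$ answers. Call the block \emph{heavy}, and visit its $16$ sub-blocks of level $g-1$.
\end{itemize}
A block with $r$ answers contains at most $\sum_{g\ge1}r/2^g\le r$ heavy blocks. So a complete visit takes time $O(1+r)$, and it finds each answer once. If the visit of a block of level $g$ is interrupted after finding $r$ answers, then at most $g+1$ visits are in progress, each with at most $16$ complete sub-visits. The time spent is then $O(1+g+r)$.

\runin{Answering a query.}
Put $m_0=m$ and $m_g=16^g\max(0,\lfloor m/16^g\rfloor-2)$ for $g\ge1$. These numbers are nonincreasing, and $m-m_g<3\cdot16^g$. Every job $(g,a)$ with $a16^g\le m_g$ is finished by insertion $m$. The interval $(m_{g+1},m_g]$ consists of at most $48$ blocks of level $g$. Hence $(m_h,m]$ is a disjoint union of $O(h)$ blocks of levels below $h$, all of which can be visited.

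We make \emph{attempts} $h=1,2,\dots$. Attempt $h$ scans $G(h,m_h/16^h)$ and then visits the blocks of $(m_h,m]$. It is interrupted as soon as it has found $2^h$ answers, so it takes time $O(2^h)$. If it is not interrupted, then the scanned cover has fewer than $2^h$ answers and so contains all answers up to $m_h$. In that case the attempt has found all of $\Ans(m,v)$, and we stop.

We stamp each answer with an identifier of the query, so that later attempts do not report it again. When attempt $h\ge2$ starts, at least $2^{h-1}$ distinct answers have been found. The total time until it ends is $O(2^h)$. Lemma~\ref{lem:pace} with $f=1$ now gives constant delay.

For the sorted list, consider the last attempt $h$. It satisfies $2^h=O(1+|\Ans(m,v)|)$. The answers from the cover are already sorted. The others lie in an interval of length less than $3\cdot(2^h)^4$, so radix sort in base $2^h$ sorts them in time $O(2^h)$. \qed

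\subsection{Proof of Theorem~\ref{thm:seq}}

Statements 1, 2 and 3 are equivalent by Theorem~\ref{thm:gap}, and 4 implies 3. It remains to prove that 1 implies 4. We prove slightly more, for later use.

\begin{lemma}\label{lem:seq}
For a sequence pattern of width $d$ there is a data structure with constant update time such that, for every position $n$ read so far:
\begin{enumerate}
\item[\textup{(a)}] the matches at $n$ can be enumerated with constant delay;
\item[\textup{(b)}] if there are $M$ such matches, the positions occurring in them can be listed in increasing order in time $O(1+M)$.
\end{enumerate}
The algorithm and its constants are computable from $d$ and a first-order definition of the pattern.
\end{lemma}

\begin{proof}
Call $R_i$ type $i$, let $E_i$ be its set of events, and ignore events of other types. For a position $p$ of type $i$, let $w_p$ be the subword of $t_1\ldots t_{p-1}$ formed by the events of types below $i$. Define
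\[
N(p)=\{v\in E_{i+1}\times\dots\times E_k\mid\text{the pattern fires on }w_p\,t_p\,v\}.
\]
As the types are distinct, $v\in N(p)$ says exactly that $t_pv$ can be completed to a tuple of $Q$ by a subword of the events before $p$.

For each $i$ we maintain, as in Theorem~\ref{thm:gap}, a summary of the subword of events of types below $i$. With each position $p$ we store a summary $\hat w_p$ of $w_p$. Then $N(p)$ is first-order definable from the at most $d+1$ events of $\hat w_pt_p$.

For $i<k$, we insert the positions of type $i$ as items into a structure $D_i$ from Lemma~\ref{lem:report}. Condition (H1) takes one test. For (H2), let $X$ be a set of $d+1$ positions of type $i$. Let $w$ be the subword formed by $X$ and all positions up to $\max X$ of types below $i$. Then
\[
\Res(w)\cap(E_{i+1}\times\dots\times E_k)=\bigcup_{q\in X}N(q).
\]
A summary $w'$ of $w$ omits some $p\in X$. Every $v\in N(p)$ is in $\Res(w')$, and a match on $w'v$ uses some $q\in X\setminus\{p\}$, for which $v\in N(q)$. So $N(p)\subseteq\bigcup_{q\in X\setminus\{p\}}N(q)$. Such an inclusion is a first-order statement about $O(d^2)$ stored events, so a suitable $p$ is found with $d+1$ tests.

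With each position of type $i+1$ we also store the current number of items in $D_i$. The update time is constant.

\smallskip
(a) Check that $t_n$ has type $k$ and that the pattern fires on $\hat w_nt_n$. If so, start from the suffix $(n)$. Given a suffix $(p_{i+1},\dots,p_k)$ with $i\ge1$, query $D_i$ with $v=t_{p_{i+1}}\ldots t_{p_k}$, restricted to the items before $p_{i+1}$, and recurse on each answer. The answers are exactly the positions $p_i$ such that $(p_i,\dots,p_k)$ is a suffix of a match. So every query has an answer, and every match is produced once. The recursion has depth at most $k$, and each $D_i$ serves one query at a time. The delay is constant.

\smallskip
(b) We sort the occurring positions of type $i$ for $i=k,\dots,1$, and merge the $k$ lists at the end. The case $i=k$ is trivial. Suppose that type $i+1$ is done.

The enumeration makes at most $M$ queries to $D_i$, with at most $M$ answers in total. Compute the sorted answer list of each query, by Lemma~\ref{lem:report}. Call $p_{i+1}$ the \emph{start} of the list; all its elements are smaller. Bucket sort the lists by the ranks of their starts. It remains to compute their sorted union in time $O(1+M)$.

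We sweep over the starts and the elements from right to left. A list becomes \emph{active} when we reach its start. When we reach an element, we output it and remove it from all active lists. An element is \emph{private} to an active list if it lies in that list and in no other active list. After each step we discard, one at a time, active lists that have no private element, until every active list has one. Discarding such a list loses no element of the union.

At most $d$ lists then remain active. Otherwise, take $d+1$ of them, with queries $v_0,\dots,v_d$ and private elements $q_0,\dots,q_d$. Each $q_b$ has not yet been swept, so it is smaller than the start of every active list. Hence $v_a\in N(q_b)$ if and only if $a=b$. This contradicts (H2).

The next step of the sweep is thus found in constant time, from the next start and the heads of the active lists. For each position we record the active lists that contain it, and for each list we record its number of private elements. Activating or discarding a list costs time linear in its length. The total time is $O(1+M)$.
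\end{proof}

\subsection{Proof of Theorem~\ref{thm:iter}}

If $\varphi$ is robustly efficient, its slices have finite width by Theorem~\ref{thm:seq}. Conversely, assume that all slices have finite width.

To \emph{feed} a word to a slice of length $k$, we replace each event by its copies of types $k,k-1,\dots,1$, in this order. A match cannot use two copies of one position. So the matches that end at the type-$k$ copy of a position correspond exactly to the outputs of $\varphi$ at that position with the label sequence of the slice. Different slices give different outputs.

Divide $\sem{\varphi}_n(S)$ into \emph{stages}. Stage $1$ contains the outputs of size at most $2\ell$. For $s\ge2$, stage $s$ contains those with size in $(s\ell,(s+1)\ell]$. Let $U_s$ be the set of positions that occur in outputs of stage $s$.

\begin{claim}\label{cl:stage}
Every position of an output of a stage later than $s$ belongs to $U_s$.
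\end{claim}

\begin{proof}
Take a parse of the output, and let $p$ be one of its positions. By Lemma~\ref{lem:prune}, some pruning with at most $2\ell$ leaves keeps $p$ and $n$, and it can be enlarged to the whole parse in steps of at most $\ell$ leaves. Each tree in this chain is a parse at $n$. The last one with at most $(s+1)\ell$ leaves has more than $s\ell$ leaves. Its output is in stage $s$ and contains $p$.
\end{proof}

\runin{The algorithm.}
During updates, we feed the stream to the structures of Lemma~\ref{lem:seq} for the slices of length at most $2\ell$. This takes constant time per event.

To find the outputs at $n$, we enumerate stage $1$ from these structures and obtain $U_1$ in increasing order by Lemma~\ref{lem:seq}(b). Then, for $s=2,3,\dots$, we stop if $U_{s-1}$ is empty. Otherwise, we feed the subword on $U_{s-1}$ to new structures for the slices with length in $(s\ell,(s+1)\ell]$. We enumerate their matches at the last position of this subword, which is $n$. By Claim~\ref{cl:stage} and the $*$-property, these are exactly the outputs of stage $s$. We mark the positions used, and obtain $U_s$ in increasing order by scanning $U_{s-1}$. If we stop, all later stages are empty by Claim~\ref{cl:stage}.

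\runin{The delay.}
For a given $s$, we obtain definitions of the slices of stage $s$ by listing the finitely many derivations with at most $(s+1)\ell$ leaves. By (R2), a slice has width at most $d$ exactly when every word of length $d+1$ has a proper subword with the same residual. This is a first-order sentence, so we find the width by testing $d=1,2,\dots$.

Consequently, for $s\ge2$ we can compute a number $g(s)$, depending only on $s$ and $\varphi$, with the following property. Whenever stage $s$ has found $i$ outputs, it has used at most $g(s)(|U_{s-1}|+i)$ steps. We take $g(s)$ large enough to bound the time of its own computation, and put $g(1)=1$. Stage $1$ has used $O(1+i)$ steps when it has found $i$ outputs.

Stage $s$ has at least $|U_s|/((s+1)\ell)$ outputs, all found before stage $s+1$ starts. For a size $m$ that belongs to stage $s$, put
\[
f(m)=g(s)+(s+1)\,\ell\,g(s+1).
\]
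Then at every moment the number of steps is $O(1+\sum f(|C|))$, where the sum is over the outputs found so far. Lemma~\ref{lem:pace} gives delay $f$. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

We explore the suffixes of outputs from right to left. We show that the effect of a long suffix is captured by a short suffix together with unary restrictions on the earlier events. Short slices then suffice at every step.

\runin{Codes.}
Number the leaves of a derivation from left to right. For leaves $x$ and $y$, let $x\wedge y$ be the syntax node of which their lowest common ancestor is a copy. In particular, $x\wedge x$ is the syntax leaf of $x$. The \emph{code} of a derivation placed at increasing positions is the word with letters
\[
\big(p_x,\ x\wedge x,\ x\wedge(x+1)\big),
\]
where the last letter has a blank third component. Codes have three properties.

\begin{enumerate}
\item[(C1)] For $x<y<z$, the node $x\wedge z$ is the higher of $x\wedge y$ and $y\wedge z$. So $x\wedge z$ is determined by the letters $x,\dots,z-1$.

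\item[(C2)] A code determines its derivation. If $u\sigma$ and $u'\sigma'$ are codes, and the nonempty words $\sigma$ and $\sigma'$ begin with the same position and syntax leaf, then $u\sigma'$ is a code.

\item[(C3)] A placed derivation is a parse exactly when each pair of leaves $x\le y$ passes a \emph{check} that depends only on their two events and on $x\wedge x$, $y\wedge y$ and $x\wedge y$.
\end{enumerate}

Property (C1) holds in every ordered tree.

Property (C2) is the locality used in Glushkov's construction for regular expressions. Ignoring positions, a word is a code exactly when its first syntax leaf can begin a derivation, its last can end one, and each triple (leaf, node, next leaf) is allowed. A triple is allowed in two cases. Either the node is a sequencing, the first leaf can end its left argument and the second can begin its right argument. Or the node is an iteration, and the two leaves can end and begin its argument. This description, and the uniqueness of the derivation, follow by induction on the formula, cutting the word at the occurrences of the root.

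For (C3), the filter nodes above both $x$ and $y$ are the copies of the filters above $x\wedge y$. The labels of $x$ and $y$ at these nodes are determined by their syntax leaves. The check tests the two types, and tests each of these filters on the part of its input that comes from $x$ and $y$. As the filters are pairwise, all checks pass exactly when the derivation is a parse.

From now on we identify parses with their codes, and fix $n$.

\runin{Tails and completions.}
A \emph{tail} is a nonempty suffix $\sigma$ of a parse at $n$. A \emph{completion} of $\sigma$ is a possibly empty word $u$ such that $u\sigma$ is a parse. It is \emph{short} if $|u|\le2\ell$. Let $y$ be the first leaf of $\sigma$. The \emph{entry} of a leaf $x$ of $u$ is the triple $(p_x,\,x\wedge x,\,x\wedge y)$, which by (C1) is determined by $u$. Let $U(\sigma)$ be the set of all entries of all completions of $\sigma$.

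\begin{claim}\label{cl:short}
Every tail $\sigma$ has a completion of length less than $2\ell$, and every entry in $U(\sigma)$ occurs in such a completion.
\end{claim}

\begin{proof}
Let $x$ be a leaf of a completion $u$. Prune $u\sigma$ to at most $2\ell$ leaves, keeping $x$ and $y$. Each deleted subtree lies entirely on one side of $y$. Restore those on the right. By Lemma~\ref{lem:prune}(a), the result is a parse $u'\sigma$. It has $|u'|<2\ell$, and $x$ has the same entry as before. This also proves the first assertion, unless the only completion is empty, in which case there is nothing to prove.
\end{proof}

A \emph{proxy} for $\sigma$ is a tail $\sigma^*$ of length at most $2\ell$ that begins with the same position and syntax leaf, and such that every completion of $\sigma$ is a completion of $\sigma^*$.

\begin{claim}\label{cl:proxy}
Prune any parse $u_0\sigma$ to at most $2\ell$ leaves, keeping $y$ and the last leaf. The suffix $\sigma^*$ of the result that begins at $y$ is a proxy for $\sigma$.
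\end{claim}

\begin{proof}
Let $u$ be a completion of $\sigma$. By (C2), $u\sigma^*$ is a code. The checks within $u$ pass because $u\sigma$ is a parse, and those within $\sigma^*$ pass because the pruning is a parse. Let $x$ be in $u$ and $z$ in $\sigma^*$. Pruning does not change $y\wedge z$, so by (C1) the node $x\wedge z$ is the same in $u\sigma^*$ as in $u\sigma$. This check passes too.
\end{proof}

\begin{claim}\label{cl:reduce}
Let $\sigma^*$ be a proxy for $\sigma$. A word $u$ is a completion of $\sigma$ if and only if it is a completion of $\sigma^*$ and all its entries belong to $U(\sigma)$.
\end{claim}

\begin{proof}
One direction is immediate. For the other, $u\sigma$ is a code by (C2). The checks within $u$ pass because $u\sigma^*$ is a parse, and those within $\sigma$ pass because $\sigma$ is a tail. By (C1) and (C3), a check between a leaf $x$ of $u$ and a leaf of $\sigma$ depends only on $\sigma$ and the entry of $x$. That entry occurs in some completion of $\sigma$, so the check passes.
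\end{proof}

\runin{Processing a tail.}
Suppose that we have a proxy $\sigma^*$ and the set $U(\sigma)$, sorted by position. We enumerate the short completions of $\sigma$ as follows.

Consider each derivation whose code, ignoring positions, consists of $j\le2\ell$ letters followed by $\sigma^*$. There are $O(1)$ of them, each with at most $4\ell$ leaves. As $\varphi$ is unambiguous, the slice at the label sequence of such a derivation describes exactly the parses with that derivation. It has finite width by assumption. Build the structure of Lemma~\ref{lem:seq} for this slice on the following word. For each position $p$ of $U(\sigma)$ in increasing order, and for $i=j,\dots,1$, append the type-$i$ copy of $t_p$ if
\[
\big(p,\ i\wedge i,\ i\wedge(j+1)\big)\in U(\sigma).
\]
Then append the events of $\sigma^*$, with types $j+1,\dots,j+|\sigma^*|$. By Claim~\ref{cl:reduce}, the matches at the last position correspond to the completions of $\sigma$ with the chosen $j$ letters. So, after $O(1+|U(\sigma)|)$ steps, we enumerate all short completions of $\sigma$ with constant delay.

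The \emph{children} of $\sigma$ are the tails $a\sigma$, where $a$ is a letter. Apply Claim~\ref{cl:short} to $a\sigma$. It shows that the children correspond to the last letters $a$ of short completions $ua$ of $\sigma$, and that $U(a\sigma)$ is the set of entries of these words $u$ as completions of $a\sigma$. We group the entries by $a$, sort them and remove duplicates. Using radix sort on the ranks of positions in $U(\sigma)$, this takes time linear in $|U(\sigma)|$ plus the number of short completions.

For each child, take one such word $ua$. Then $ua\sigma^*$ is a parse with at most $4\ell$ leaves, so Claim~\ref{cl:proxy} gives a proxy for $a\sigma^*$ in constant time. Every completion of $a\sigma$ is a completion of $a\sigma^*$, so this is also a proxy for $a\sigma$. We store $a\sigma$ as the letter $a$ with a pointer to $\sigma$, and put it in a queue of tails to be processed.

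\runin{The algorithm.}
During updates, we feed the stream to the structures for the slices of length at most $2\ell+1$, as in the previous proof. At position $n$, they enumerate the short completions of all tails of length one. Each such tail is its own proxy, and Lemma~\ref{lem:seq}(b) gives the ranks of the positions involved. We compute the children of these tails as above, and then process the queue until it is empty. By induction on length, every tail is processed exactly once.

A parse is \emph{met} at a tail $\sigma$ if it equals $u\sigma$ for a short completion $u$. A parse of length $m$ is met at most $2\ell+1$ times, first at its tail of length $\max(1,m-2\ell)$. We report it only there, that is, when $|\sigma|=1$ or $|u|=2\ell$. It is stored as $u$ with a pointer to $\sigma$. As $\varphi$ is unambiguous, every output is reported exactly once, and it can be printed in time linear in its size.

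The work on a tail consists of $O(1)$ steps for each parse met, and an overhead. For a child $a\sigma$ the overhead is $O(1+|U(a\sigma)|)$. We charge it to the short completions of $\sigma$ that end in $a$. These have already been met, and there are at least $\max(1,|U(a\sigma)|/(2\ell))$ of them. For the tails of length one, the overhead is $O(1)$ plus a term linear in the number of parses already met. Each meeting is thus charged $O(1)$ steps. At every moment, the number of steps is therefore $O(1+i)$, where $i$ is the number of outputs reported so far. Lemma~\ref{lem:pace} gives output-linear delay. \qed

\subsection{Proof of Proposition~\ref{prop:ambiguous}}

We group vertices, as in Traxler's lower bound for constraint satisfaction~\cite{Tra}. Fix $g$. Use one type $R$ with attributes $\mathit{id}_i$ and $\mathit{nb}_{i,a}$, for $1\le i\le g$ and $1\le a\le4$. For each $\chi\in\{1,2,3\}^g$ take a label $X_\chi$. Start from the iteration of the disjunction of all formulas $R[R\to X_\chi]$. Apply the universally extended filter
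\[
X_\chi.\mathit{id}_i\neq X_{\chi'}.\mathit{nb}_{j,a}
\]
for all $\chi,\chi',i,j,a$ with $\chi(i)=\chi'(j)$. Finally, rename every $X_\chi$ to $R$.

Take a graph of maximum degree $4$ on $\{1,\dots,N\}$, put $n=\lceil N/g\rceil$, and pad it with isolated vertices to $gn$ vertices. Form $n$ events, each listing $g$ vertices and their neighbours, with $0$ for a missing neighbour. Choosing a label $X_\chi$ for each selected event colours its vertices, and the filters say that this colouring is proper. So the graph is 3-colourable exactly when some output at $n$ contains all $n$ positions.

There are at most $2^n$ outputs, since every selected position has the label set $\{R\}$. With polynomial update time and delay $c^m$, we could list them all in time $(2c)^{N/g}N^{O(1)}$. For large $g$ this contradicts ETH. \qed

\section{Proofs of Section~\ref{sec:predicates}}

Every conjunction of instances of predicates in $\pset$, over variables $x_1,\dots,x_k$, is the relation of a slice of a formula in $\socel(\ext{\pset})$. To see this, take new labels $X_1,\dots,X_k$, and let $\psi_i$ be the disjunction of $R[R\to X_i]$ over all types $R$. Then add one filter for each conjunct to $\psi_1\sq\cdots\sq\psi_k$.

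\subsection{Proof of Theorem~\ref{thm:pred}}

By Theorem~\ref{thm:iter}, we must show that all slices have finite width exactly when all predicates are Noetherian.

\runin{Noetherian predicates.}
Staircases are defined in the same way for any relation with a distinguished variable. Having bounded staircases is preserved by disjunction and conjunction; see also~\cite[Lemma~4]{FPST}. For a staircase of $\alpha\vee\beta$, colour each $j$ by a disjunct that is true at $(a_j,\bar b_j)$. For a staircase of $\alpha\wedge\beta$, colour each pair $i<j$ by a conjunct that is false at $(a_i,\bar b_j)$. In both cases a monochromatic set is a staircase for $\alpha$ or for $\beta$, and the bound follows from the pigeonhole principle or from Ramsey's theorem.

The relation $Q(x_1,\dots,x_k)$ of a slice is a positive Boolean combination of instances of predicates in $\pset$ and of type tests. An atom that is unary, or that does not mention the distinguished variable, has no staircase of length $2$. Hence there is a $d$ that bounds the length of the staircases of $Q$, whichever variable is distinguished.

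Fix a word $w$ over the types of the slice. Let $1\le i<k$, and let $v\in E_{i+1}\times\dots\times E_k$ be a tuple that can be completed to a tuple of $Q$ by positions $p_1<\dots<p_i$ of $w$. Choose the lexicographically least such sequence of positions. Let $w'$ be the subword of all positions chosen, over all $i$ and $v$. In any match on a continuation of $w$, the part inside $w$ can be replaced by the chosen sequence. So $\Res(w')=\Res(w)$.

It remains to bound $|w'|$. Fix $j$ and the value of $p_{j-1}$, with $p_0=0$. Let $q_1<\dots<q_s$ be the values of $p_j$ in chosen sequences with this value of $p_{j-1}$. For each $r$, take such a sequence with $p_j=q_r$, and let $\bar b_r$ list the other $k-1$ events of its tuple. With $x_j$ distinguished, $Q(t_{q_r};\bar b_r)$ is true. For $r'<r$, the statement $Q(t_{q_{r'}};\bar b_r)$ is false, since otherwise replacing $q_r$ by $q_{r'}$ would give a lexicographically smaller sequence. This is a staircase, so $s\le d$. By induction, $p_j$ takes at most $d^j$ values. Therefore $|w'|\le d+d^2+\dots+d^{k-1}$.

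\runin{Other predicates.}
Let $\alpha(x;\bar y)$ be an instance with arbitrarily long staircases. Then $\bar y$ is nonempty. Consider the slice with variables $x,x',\bar y,\bar y'$, in this order, and relation
\[
\alpha(x;\bar y)\wedge\alpha(x';\bar y').
\]
Given a staircase of length $s$, let $w$ consist of $s$ pairs of events. Pair $j$ is $a_j$ with the type of $x$, followed by $a_{s+1-j}$ with the type of $x'$. Let $v_j=\bar b_j\,\bar b_{s+1-j}$, with the types of $\bar y$ and $\bar y'$.

Pair $j$ gives a match on $wv_j$. Suppose that a match takes $x$ from pair $i$ and $x'$ from pair $i'$. The first conjunct forces $i\ge j$, the second forces $i'\le j$, and the order of the stream forces $i\le i'$. So this match is the only one. Every subword with the residual of $w$ must contain all $s$ pairs, and the width is infinite. \qed

\subsection{Proof of Proposition~\ref{prop:ram}}

We reduce from $k$-clique, for fixed $k\ge2$. Let a graph have vertices $1,\dots,\nu$ and edges numbered $1,\dots,M$. Compute a staircase $(a_j,b_j)$ of length $\max(\nu,M)$. Then $P(a_j,b_j)$ holds, and $P(a_i,b_j)$ implies $i\ge j$.

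The slice has six consecutive variables for each pair $\{i,j\}$ with $1\le i<j\le k$, and one final unconstrained variable. The stream has one segment for each pair, in the same order, and then one event of the final type. For each edge $e=1,\dots,M$, with endpoints $u<v$, a segment contains the group
\[
a_e,\quad a_u,\quad b_u,\quad a_v,\quad b_v,\quad b_e,
\]
with the six types of its pair.

For each pair, require $P$ between its first and sixth variables. The first event then comes from a group no earlier than the sixth. By the order of the stream, all six come from the same group. So a match selects one edge for each pair $\{i,j\}$. The second and third variables of the pair hold the $a$-event and $b$-event of the endpoint that represents $i$. The fourth and fifth do the same for $j$.

Whenever two pairs share an index, require $P$ between the $a$-event for this index in either pair and the $b$-event for it in the other. These two atoms hold exactly when the two vertices are equal. Hence the slice fires on the stream if and only if the graph has a $k$-clique.

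The stream is computed in time $\nu^{O(1)}$, with an exponent independent of $k$. A constant $c$ as in the statement would therefore give a constant $c'$ such that $k$-clique is decidable in time $O(\nu^{c'})$ for every $k$. This contradicts ETH by the standard reduction~\cite{CHKX}, which we recall. Split the $N$ vertices of a 3-colouring instance into $k$ groups of at most $\lceil N/k\rceil$ vertices. Take one vertex for each proper colouring of a group, and join compatible colourings of different groups. This graph has at most $k3^{\lceil N/k\rceil}$ vertices, and it has a $k$-clique exactly when the instance is 3-colourable. For large $k$, we would decide 3-colourability in time $O(2^{\varepsilon N})$. \qed

\end{document}
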